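# Optimal best-iterate rates for stochastic incremental algorithms with smoothing in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence statements for stochastic incremental mirror descent with Nesterov smoothing bound the expected objective gap of the best of $N$ iterates by $\mathcal O(N^{-1/2})$. The classical lower bound of this order concerns a single output and does not cover that criterion. We determine its optimal order in every fixed dimension $n$, for averages of arbitrarily many convex Lipschitz functions over a known bounded convex set. Each of $N$ randomly drawn summands is accessed once, only these accesses are counted, and the method need not identify its best iterate. With subgradients, or with gradients of a worst-case Nesterov smoothing, the optimal order is $N^{-1/2-1/n}$. With proximal points of the summands it is $N^{-2}$ on the line, $1/(N\sqrt{\log N})$ in the plane, and $N^{-1/2-1/n}$ for $n\ge3$. When an access reveals the whole summand, it is $N^{-2}$ on the line and $N^{-1/2-2/n}$ otherwise. For $n\ge\log N$ the order $N^{-1/2}$ cannot be improved.

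**Keywords.** Stochastic algorithm, incremental algorithm, Nesterov smoothing, proximal point, best iterate, lower complexity bound

## 1 Introduction

Mirror descent goes back to Nemirovski and Yudin [16] (see also [4]). Incremental variants, which process one summand of a large sum at a time, were developed for tomography in [5], and incremental proximal steps were analysed in [6]. Boţ and Böhm [8] let a random sweep decide which summands are used. Bitterlich and Grad [7] replaced the subgradients in that scheme by gradients of Nesterov smoothings [17], with the Moreau envelope as a special case. For an objective $F$ with optimal value $F^*$, both papers obtain the order $N^{-1/2}$ for

$$\mathbb E\Big(\min_{1\le k\le N}F(x_k)-F^*\Big).\tag{1}$$

The experiments in [7], the first of which is planar, also report the best value reached, and they show a slight advantage for smoothing. This raises two questions. How far can the bound on (1) be improved, and can smoothing change its order?

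The order $N^{-1/2}$ is optimal for stochastic methods that must name one point, already on the line [1, 16]. Those lower bounds do not apply to (1), where the minimum is inside the expectation. A grid, for example, achieves $N^{-1/n}$ without accessing any summand.

In this paper we answer both questions for convex Lipschitz summands on $\mathbb R^n$ and a known bounded feasible set. Each of $N$ uniformly drawn summands is accessed once, at a point that need not be feasible. The optimal orders of (1) are the following.

| An access returns | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| a subgradient, or a gradient of a worst-case Nesterov smoothing | $N^{-3/2}$ | $N^{-1}$ | $N^{-1/2-1/n}$ |
| a subgradient or a proximal point, as the method prefers | $N^{-2}$ | $N^{-1}(\log N)^{-1/2}$ | $N^{-1/2-1/n}$ |
| the whole summand | $N^{-2}$ | $N^{-3/2}$ | $N^{-1/2-2/n}$ |

*Table 1: Optimal orders of (1), up to factors depending only on $n$.*

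Thus the order in [7, 8] can be improved by a power of $N$ in every fixed dimension. Moreau smoothing beats subgradients exactly in dimensions one and two. The worst case is taken over all numbers $m$ of summands, and the same orders hold for random sweeping with probabilities $1/m$. Arithmetic is free, and, as in (1), the method is not asked which of its iterates is best. To our knowledge these optimal orders have not been determined before.

Several ingredients have predecessors. The factors $K^{-1/n}$ and $K^{-2/n}$ gained from $K$ candidates are familiar from quantization [14], and lower bounds for parameter estimation by lists are studied in [15]. Here the additional difficulty is that the sublevel sets have unknown shape. In Section 3 we learn this shape by composite mirror descent [11] with a log-determinant term, a device from variational inference [10]. Section 5 combines the Bregman decomposition of Carmon, Livni and Yehudayoff [9] with an analogue of Dudley's projection of a net onto a convex body [12]. For the different goal of finding stationary points, random tilts are used in [2], and local and global stochastic oracles are compared in [13].

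## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^n$, $\mathbb B(x,r)=x+r\mathbb B$, $|E|$ for Lebesgue measure and $P_C$ for the projection onto $C$. The letter $\xi$, with or without an index, denotes a uniform random point of $\mathbb B$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\lesssim_n$ hides constants depending only on $n$.

Let $U$ be compact and convex, $A$ linear, and $\phi$ proper, convex and lower semicontinuous with $U\cap\operatorname{dom}\phi\ne\emptyset$. Then

$$f(x)=\max_{u\in U}\{\langle Ax,u\rangle-\phi(u)\}\tag{2}$$

is convex and Lipschitz on $\mathbb R^n$. Given $\gamma>0$ and a continuous $1$-strongly convex prox-function $b$, its *Nesterov smoothing* is

$$f^\gamma(x)=\max_{u\in U}\{\langle Ax,u\rangle-\phi(u)-\gamma b(u)\}.$$

Its gradient is $A^*u^\gamma(x)$, where $u^\gamma(x)$ is the maximizer [17].

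Every convex $1$-Lipschitz function has the form (2) with $A=I$, $U=\mathbb B$ and $\phi=f^*$. The choice $b=\frac12\|\cdot\|^2$ then gives the *Moreau envelope*, for which

$$\nabla f^\gamma(x)=\frac{x-\operatorname{Prox}_{\gamma f}(x)}{\gamma},\qquad \operatorname{Prox}_{\gamma f}(x)=\arg\min_y\Big\{\gamma f(y)+\frac12\|y-x\|^2\Big\}.$$

**Definition 2.1.** A *scattered family* of size $K$ consists of $\zeta_1=0$ and $\zeta_l=2^{j_l}\xi_l$, $l=2,\dots,K$. All $j_l$ and $\xi_l$ are independent, and $\mathbb P(j_l=j)=2^{-j-1}$ for $j\ge0$.

**Lemma 2.2.** *Let $u:\mathbb R^n\to[0,\infty)$ be convex with $u(v)=0$, and let $\rho\ge\max\{1,\|v\|\}$. Then*

$$\Big(\mathbb E\min_{l\le K}u(\zeta_l)^2\Big)^{1/2}\lesssim\rho^{1+1/n}K^{-1/n}\,\mathbb Eu(\xi).$$

*Proof.* Put $\bar u=\mathbb Eu(\xi)$. Jensen's inequality gives $u(0)\le\bar u$, so we may assume $K\ge2$ and $\bar u>0$. The set $E=\{x\in\mathbb B:u(x)\le2\bar u\}$ has measure at least $|\mathbb B|/2$. For $0<\eta\le1$ the set $(1-\eta)v+\eta E$ lies in $\rho\mathbb B$, and $u\le2\eta\bar u$ on it.

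Choose $j$ with $\rho\le2^j<2\rho$ and put $\Lambda=16\rho^{1+1/n}$. Each $\zeta_l$, $l\ge2$, hits that set with probability at least $2^{-j-2}(2^{-j}\eta)^n\ge(\eta/\Lambda)^n$. Hence

$$\mathbb P\Big(\min_lu(\zeta_l)>2\eta\bar u\Big)\le\exp\big(-(K-1)(\eta/\Lambda)^n\big).$$

For $\eta>1$ the left-hand side is zero. Integration bounds the second moment by $4\bar u^2\Lambda^2(K-1)^{-2/n}\Gamma(1+2/n)$. $\square$

## 3 A stochastic incremental algorithm with ellipsoidal smoothing

**Problem 3.1.** *Find*

$$F^*=\min_{x\in C}F(x),\qquad F=\frac1m\sum_{i=1}^mf_i,$$

*where $C\subseteq\mathbb B$ is nonempty, closed and convex, and each $f_i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz.*

For $L$-Lipschitz summands and a ball of radius $R$, all errors below are multiplied by $LR$.

**Definition 3.2.** Indices $i_1,\dots,i_N$ are drawn independently and uniformly from $\{1,\dots,m\}$. A possibly randomized method knows $n,m,N,K,C$, the indices drawn so far and all earlier answers. In round $k$ it chooses $z\in\mathbb R^n$ and $\gamma\ge0$ and makes one *call* to one of the following oracles.

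- The *Nesterov oracle* returns $\nabla f_{i_k}^\gamma(z)$. The representations (2) and the prox-functions belong to the instance and are not disclosed.
- The *Moreau oracle* returns the gradient of the Moreau envelope of $f_{i_k}$, or equivalently $\operatorname{Prox}_{\gamma f_{i_k}}(z)$.
- The *full oracle* returns the function $f_{i_k}$.

For $\gamma=0$ the first two return a subgradient of $f_{i_k}$ at $z$, according to a fixed Borel selection. The method produces iterates $x_1,\dots,x_K\in C$, and its *error* is $\mathbb E(\min_lF(x_l)-F^*)$. The infimum over methods of the supremum of the error over all instances, with arbitrary $m$, is denoted by $\mathcal E_{\rm Nes}(N,K)$, $\mathcal E_{\rm Mor}(N,K)$ or $\mathcal E_{\rm full}(N,K)$.

**Remark 3.3.** Clearly $\mathcal E_{\rm full}\le\mathcal E_{\rm Mor}\le\mathcal E_{\rm Nes}$. Criterion (1) is the case $K=N$. Requiring one iterate per round changes only constants, since a method can gather information during the first half of the rounds and emit its candidates during the second half.

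We first remove the constraint. Let the random function $h$ equal a uniformly drawn $f_i$ with probability $1/3$ and $d_C=\operatorname{dist}(\cdot,C)$ with probability $2/3$. A call to a fresh copy of $h$ costs at most one call of Definition 3.2. Fix an optimal solution $x^*$ and put

$$\Phi=\mathbb Eh-\tfrac13F^*=\tfrac13(F-F^*)+\tfrac23d_C,\qquad S_\varepsilon=\{x:\Phi(x)\le\varepsilon\}.$$

The function $\Phi$ is convex and $1$-Lipschitz, with $\Phi(x^*)=0$. From $F(x)\ge F(P_Cx)-d_C(x)$ we get $\Phi\ge0$ and

$$F(P_Cx)-F^*\le\min\{2,3\Phi(x)\},\qquad \|x\|\le1+3\Phi(x).\tag{3}$$

It therefore suffices to generate points with small $\Phi$ and project them onto $C$. Convexity gives

$$x^*+\frac\varepsilon s(S_s-x^*)\subseteq S_\varepsilon\qquad(0<\varepsilon\le s).\tag{4}$$

We also recall the classical estimate for the average $\bar x$ of the first $N$ iterates of the stochastic subgradient method, started at $0$ with stepsize $N^{-1/2}$:

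$$\mathbb E\Phi(\bar x)\le N^{-1/2}.\tag{5}$$

The next algorithm optimizes over ellipsoids $\mu+B\mathbb B$. We use the Frobenius norm on symmetric matrices and set

$$\Theta=\{(\mu,B):\|\mu\|\le4,\ B\succ0,\ \|B\|_F\le12\sqrt n\},\qquad D=26\sqrt n,\qquad t=D/\sqrt N.$$

The diameter of $\Theta$ is at most $D$. Let $\Psi(\mu,B)=-t\log\det B$ on $\Theta$, and $\Psi=+\infty$ elsewhere.

**Algorithm 3.4**

> Choose $\theta_1=(\mu_1,B_1)=(0,12I)$.
>
> **for** $k=1,\dots,N$ **do**
> - obtain $g_k\in\partial h_k(\mu_k+B_k\xi_k)$, with fresh $h_k$ and $\xi_k$
> - $G_k:=\big(g_k,\frac12(g_k\xi_k^\top+\xi_kg_k^\top)\big)$
> - $\theta_{k+1}=(\mu_{k+1},B_{k+1}):=\operatorname{Prox}_{t\Psi}(\theta_k-tG_k)$
>
> **end for**
>
> Put $\bar\theta=(\bar\mu,\bar B)=\frac1N\sum_{k=1}^N\theta_k$. Return $P_C(\bar\mu+\bar B\zeta_l)$, $l\le K$, for an independent scattered family. If $nt>1$, use $(\bar\mu,\bar B)=(0,I)$ instead.

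**Theorem 3.5.** *For Problem 3.1 and all $n,N,K\ge1$, Algorithm 3.4 uses only subgradients and has error $\lesssim n^{5/2}N^{-1/2}K^{-1/n}$.*

*Proof.* If $nt>1$, then $n^{5/2}N^{-1/2}\ge1/26$, and Lemma 2.2 with $u=\Phi$, $\rho=1$ gives the claim. Assume $nt\le1$. For $\theta=(\mu,B)$ with $B$ invertible define

$$J(\theta)=\mathbb E\Phi(\mu+B\xi),\qquad \mathcal L(\theta)=J(\theta)-t\log|\det B|.$$

By polar decomposition and rotation invariance, restricting to $B\succ0$ does not change $\inf\mathcal L$. For such $B$, (3), Jensen's inequality and the symmetry of $\xi$ give

$$1+3J(\theta)\ge\mathbb E\|\mu+B\xi\|\ge\max\{\|\mu\|,\mathbb E\|B\xi\|\}\ge\max\Big\{\|\mu\|,\frac{\|B\|_F}{3\sqrt n}\Big\}.\tag{6}$$

The last step applies Jensen's inequality to the absolute coordinates of $B\xi$ in an eigenbasis of $B$. Each coordinate of $\xi$ has mean absolute value at least $\frac n{n+1}\sqrt{2/(\pi n)}\ge1/(3\sqrt n)$. By (6), $\mathcal L$ has a minimizer $\theta^\circ$ with positive definite matrix. Write $X(\theta)=(\mathcal L(\theta)-\mathcal L(\theta^\circ))/t\ge0$.

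*Two comparisons.* Comparing $\theta$ with $(1-s)\theta+s(x^*,0)$, $0<s<1$, gives

$$sJ(\theta)\le tX(\theta)-nt\log(1-s).$$

For $\theta=\theta^\circ$ and $s\to0$ this yields $J(\theta^\circ)\le nt\le1$, so $\theta^\circ\in\Theta$ by (6). For $s=1/2$ it yields

$$J(\theta)\le2t(X(\theta)+n).\tag{7}$$

Next write $x^*=\mu+Bv$ and $v=\|v\|q$ with $\|q\|=1$. Consider the affine map

$$\xi\mapsto\Big(1-\frac1n\Big)(\mu+B\xi)+\frac1n\Big(\mu+\frac{1+\langle q,\xi\rangle}2Bv\Big).$$

The point in the last bracket lies on the segment $[\mu,x^*]$, where $\Phi\le\Phi(\mu)\le J(\theta)$. So the value of $J$ for this map is at most $J(\theta)$. Its determinant is

$$\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac1n+\frac{\|v\|}{2n}\Big)\det B\ge\frac{\|v\|}{6n}\det B,$$

with $0^0=1$. Minimality of $\theta^\circ$ now implies

$$\|v\|\le6ne^{X(\theta)}.\tag{8}$$

*The stochastic estimate.* The optimality condition of the proximal step, Young's inequality and $\|G_k\|^2\le2$ give

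$$\langle G_k,\theta_k-\theta^\circ\rangle+\Psi(\theta_{k+1})-\Psi(\theta^\circ)\le\frac{\|\theta_k-\theta^\circ\|^2-\|\theta_{k+1}-\theta^\circ\|^2}{2t}+t.$$

The inner product lies in $[-\sqrt2D,\sqrt2D]$. By the subgradient inequality, its conditional mean given the past is at least $J(\theta_k)-J(\theta^\circ)$. Let $M_k$ be this conditional mean minus the inner product.

Since $\theta_1$ minimizes $\Psi$, we have $\sum_k\Psi(\theta_k)\le\sum_k\Psi(\theta_{k+1})$. Summing over $k$ and using convexity of $J+\Psi$, we obtain

$$X(\bar\theta)\le\frac32+\frac1{D\sqrt N}\sum_{k=1}^NM_k.$$

Hoeffding's lemma, applied conditionally, gives $\mathbb Ee^{3X(\bar\theta)}\le e^{9/2+9}$.

Finally, apply Lemma 2.2 conditionally on $\bar\theta$, with $u(\zeta)=\Phi(\bar\mu+\bar B\zeta)$ and $\rho=6ne^{X(\bar\theta)}$. This is allowed by (8), and $\rho^{1+1/n}\le72ne^{2X(\bar\theta)}$. Together with (7),

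$$\mathbb E\min_l\Phi(\bar\mu+\bar B\zeta_l)\lesssim n^2tK^{-1/n}\,\mathbb Ee^{3X(\bar\theta)}\lesssim n^{5/2}N^{-1/2}K^{-1/n}.$$

The claim follows from (3). $\square$

## 4 Stochastic incremental algorithms with Moreau smoothing on the line and in the plane

The proximal point of a random point tends to fall where the objective is curved. We express this through the distributional Laplacian $\Delta\Phi$, which is a nonnegative Radon measure. For a Borel set $E$ put

$$\lambda_\gamma(E)=\mathbb E\,|\{z:\operatorname{Prox}_{\gamma h}(z)\in E\}|.$$

**Lemma 4.1.** *One has $\lambda_\gamma(E)\ge|E|+\gamma\Delta\Phi(E)$. If $z$ is independent of $h$ and uniform on a ball $\Omega\supseteq E+\gamma\mathbb B$, then $\mathbb P(\operatorname{Prox}_{\gamma h}(z)\in E)=\lambda_\gamma(E)/|\Omega|$.*

*Proof.* The second claim follows from $\|\operatorname{Prox}_{\gamma h}(z)-z\|\le\gamma$. For smooth $h$ and $0\le\chi\in C_c^\infty(\mathbb R^n)$, the substitution $z=p+\gamma\nabla h(p)$ gives

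$$\int\chi(\operatorname{Prox}_{\gamma h}z)\,dz=\int\chi\det(I+\gamma\nabla^2h)\,dp\ge\int\chi\,dp+\gamma\int h\,\Delta\chi\,dp.$$

A general $h$ is a uniform limit of its mollifications, which are convex and $1$-Lipschitz. Their proximal maps converge pointwise, so the inequality persists by dominated convergence. It remains to average over $h$. $\square$

**Lemma 4.2.** *Let $\varepsilon>0$ and $S=S_\varepsilon$.*

*(a) If $n=1$, then $\Delta\Phi(S)\ge4\varepsilon/|S|$. If $n=2$, then $\Delta\Phi(S)\ge\max\{2\pi\varepsilon,\ 2\varepsilon(\operatorname{diam}S)^2/|S|\}$.*

*(b) If $n=2$, $x\in S$ and $r\ge4\sqrt{|S|}$, then $\Delta\Phi(\mathbb B(x,r))\ge\varepsilon r/\sqrt{|S|}$.*

*Proof.* Take smooth convex mollifications with $\Phi\le\Phi_j\le\Phi+1/j$. Weak convergence gives $\Delta\Phi(E)\ge\limsup_j\Delta\Phi_j(E)$ for compact $E$.

(a) For large $j$ the set $S^j=\{\Phi_j\le\varepsilon\}$ has a smooth boundary with outer normal $\mathbf n$. On this boundary, convexity gives

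$$\varepsilon-1/j\le\|\nabla\Phi_j(x)\|\,\langle\mathbf n,x-x^*\rangle.$$

By the divergence theorem, the two factors on the right have boundary integrals $\Delta\Phi_j(S^j)$ and $n|S^j|$. The Cauchy–Schwarz inequality therefore yields

$$(\varepsilon-1/j)\operatorname{per}(S^j)^2\le n|S^j|\,\Delta\Phi_j(S^j),$$

where $\operatorname{per}$ is the perimeter. Since $S_{\varepsilon-1/j}\subseteq S^j\subseteq S$, (4) shows that the perimeters converge to that of $S$. Hence $\Delta\Phi(S)\ge\varepsilon\operatorname{per}(S)^2/(n|S|)$. On the line $\operatorname{per}(S)=2$. In the plane $\operatorname{per}(S)^2\ge4\pi|S|$ and $\operatorname{per}(S)\ge2\operatorname{diam}S$.

(b) At a point $y$ of the circle $\partial\mathbb B(x,r)$, the radial derivative of $\Phi_j$ is at least $(\Phi_j(y)-\Phi_j(x))/r$. The mean of a convex function over a circle is at least its mean over the disc. The divergence theorem and a passage to the limit give

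$$\Delta\Phi(\mathbb B(x,r))\ge2\pi\Big(\frac1{\pi r^2}\int_{\mathbb B(x,r)}\Phi-\Phi(x)\Big).$$

Let $s=\varepsilon r/\sqrt{|S|}\ge4\varepsilon$. By (4), $|S_s|\le r^2$, so $\Phi>s$ on at least half of the disc. The right-hand side is thus at least $2\pi(s/2-s/4)\ge s$. $\square$

**Algorithm 4.3**

> **for** $k=1,\dots,N$ **do** draw $z_k$ uniformly from $4\mathbb B$ and put $p_k:=\operatorname{Prox}_{h_k}(z_k)$ **end for**
>
> Return $P_Cp_1,\dots,P_Cp_N$.

**Theorem 4.4.** *For Problem 3.1, the error of Algorithm 4.3 is at most $48/N^2$ if $n=1$, and at most $48/N$ if $n=2$.*

*Proof.* For $\varepsilon\le1/3$, (3) gives $S_\varepsilon\subseteq2\mathbb B$. By Lemmas 4.1 and 4.2(a), each $p_k$ lies in $S_\varepsilon$ with probability at least $(|S_\varepsilon|+4\varepsilon/|S_\varepsilon|)/8\ge\sqrt\varepsilon/2$ if $n=1$, and at least $\varepsilon/8$ if $n=2$. By (3) the error is at most

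$$6\int_0^{1/3}\mathbb P\Big(\min_k\Phi(p_k)>\varepsilon\Big)\,d\varepsilon.$$

Now use $\int_0^\infty e^{-N\sqrt\varepsilon/2}\,d\varepsilon=8/N^2$ and $\int_0^\infty e^{-N\varepsilon/8}\,d\varepsilon=8/N$. $\square$

In the plane one can gain a further factor $\sqrt{\log N}$. Around a conical minimum, the proximal points show a small excess at each of logarithmically many scales. The next algorithm adds up these excesses, after approximate cutting planes have removed the regions where $\Phi$ is steep.

Let $n=2$, let $N$ exceed a sufficiently large absolute constant, and set

$$\ell=\log N,\quad\beta=N^{-1/40},\quad\sigma=N^{-1/2}\beta^{-3},\quad\mathcal G=\beta\mathbb Z^2\cap2\mathbb B,\quad\kappa(y)=\int_{N^{-1/3}}^{N^{-1/4}}\mathbf 1_{\{\|y\|\le r\}}\frac{dr}{r^2}.$$

Direct integration gives

$$\kappa\le N^{1/3},\qquad\int\kappa\le\pi N^{-1/4},\qquad\int\kappa^2\lesssim\ell.\tag{9}$$

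**Algorithm 4.5**

> 1. Generate $p_1,\dots,p_N$ by Algorithm 4.3, and put
> $$Z(x)=\frac1{\sqrt{N\ell}}\sum_{k=1}^N\Big(16\pi\kappa(x-p_k)-\int\kappa\Big).$$
> 2. Compute $\bar x$ as in (5). Generate $N$ points $\operatorname{Prox}_{h/\ell}(z)$, with fresh $h$ and with $z$ uniform on $\mathbb B(\bar x,2/\ell)$.
> 3. At each $v\in\mathcal G$ compute the mean $\hat g_v$ of $\lfloor N/\#\mathcal G\rfloor$ fresh subgradients. Call $v$ *steep* if $\|\hat g_v\|\ge\sigma$. Put
> $$Q=\{x\in2\mathbb B:\langle\hat g_v,x-v\rangle\le\beta\|\hat g_v\|\text{ for all steep }v\},\qquad Q^-=\{x:\mathbb B(x,10\beta)\subseteq Q\}.$$
> 4. Let $W=1+\min\{Z^2,1/\beta\}$ on $Q^-$, $W=1+1/\beta$ on $Q\setminus Q^-$, and $W=1$ on $2\mathbb B\setminus Q$. Draw $N$ independent points of $2\mathbb B$ with density proportional to $W$.
>
> Return the projections onto $C$ of the $3N$ points generated in Steps 1, 2 and 4.

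**Lemma 4.6.** *Let $\bar Z(x)=\mathbb EZ(x)$. For $x\in2\mathbb B$,*

$$\bar Z(x)\ge\sqrt{N/\ell}\,(\kappa*\Delta\Phi)(x),\qquad\operatorname{Var}Z(x)\lesssim1+N^{-1/6}\bar Z(x).\tag{10}$$

*Moreover, with probability at least $1-1/N$ the outcome of Step 3 has the following two properties: $S_\varepsilon\subseteq Q$ for all $\varepsilon\le\ell^{3/2}/N$, and the conditional expectation of $\int_{2\mathbb B}W$ is $\lesssim1$.*

*Proof.* Let $\nu$ be $\lambda_1$ minus Lebesgue measure. By Lemma 4.1, $\nu\ge\Delta\Phi\ge0$, and on $3\mathbb B$ the law of $p_k$ is $\lambda_1/(16\pi)$. Therefore

$$\bar Z=\sqrt{N/\ell}\,\kappa*\nu,\qquad\operatorname{Var}Z\le\frac{16\pi}\ell\Big(\int\kappa^2+\kappa^2*\nu\Big).$$

With (9), this proves (10).

Let $g_v=\mathbb E\hat g_v\in\partial\Phi(v)$. By Hoeffding's inequality, $\|\hat g_v-g_v\|\le\sigma\beta/5$ for all $v\in\mathcal G$, except with probability $\lesssim\beta^{-2}\exp(-c\beta^{-2})$ for an absolute $c>0$. For large $N$ this probability is at most $1/N$. Fix an outcome of Step 3 for which these inequalities hold.

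If $x\in S_\varepsilon\subseteq2\mathbb B$ and $v$ is steep, then

$$\langle\hat g_v,x-v\rangle\le\Phi(x)-\Phi(v)+\tfrac45\sigma\beta\le\varepsilon+\tfrac45\sigma\beta\le\beta\|\hat g_v\|.$$

Thus $S_\varepsilon\subseteq Q$.

We next show that $\nu$ is small near $Q^-$. No grid point $v$ within distance $8\beta$ of $Q^-$ is steep. Otherwise $v+2\beta\hat g_v/\|\hat g_v\|$ would lie in $Q$ and violate the constraint associated with $v$.

Let $y$ be a nearest grid point to some point of $Q^-$, and put $r=2\beta$. The four grid points $v=y+2r(\pm1,\pm1)$ are within distance $8\beta$ of $Q^-$, so they satisfy $\|g_v\|\le2\sigma$. For a realization of $h$ choose $g_0\in\partial h(y)$, and consider the nonnegative convex function $H(x)=h(x)-h(y)-\langle g_0,x-y\rangle$. If $p\in\mathbb B(y,r)$ and $g\in\partial h(p)$, then

$$r\|g-g_0\|\le\max_{\mathbb B(y,2r)}H\le\sum_vH(v)=\sum_v\big(h(v)-h(y)\big),$$

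with sums over the four points. Hence $\|g-g_0\|\le o_h:=\min\{2,\ r^{-1}\sum_v(h(v)-h(y))\}$, and

$$\mathbb Eo_h\le r^{-1}\sum_v\langle g_v,v-y\rangle\lesssim\sigma.$$

The preimage of $\mathbb B(y,r)$ under $\operatorname{Prox}_h$ consists of such points $p+g$, so it lies in $\mathbb B(y+g_0,r+o_h)$. Consequently

$$\nu(\mathbb B(y,r))\le\pi\,\mathbb E(2ro_h+o_h^2)\lesssim\sigma.$$

At most $\#\mathcal G\lesssim\beta^{-2}$ of these discs cover $Q^-+\beta\mathbb B$. Since $\kappa$ is supported in $\beta\mathbb B$, (9) gives

$$\int_{Q^-}\bar Z\lesssim\sqrt N\,N^{-1/4}\sigma\beta^{-2}=N^{-1/8}.\tag{11}$$

As $Q\subseteq2\mathbb B$ is convex, $|Q\setminus Q^-|\le10\beta\operatorname{per}(Q)\le40\pi\beta$. So the integral of $W$ outside $Q^-$ is $\lesssim1$. On $Q^-$ we have

$$W\le1+2(Z-\bar Z)^2+2\beta^{-1/2}\bar Z.$$

Since $Z$ is independent of Step 3, (10) and (11) finish the proof. $\square$

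**Theorem 4.7.** *For Problem 3.1 with $n=2$ and $N$ sufficiently large, Algorithm 4.5 makes at most $4N$ calls to the Moreau oracle and has error $\lesssim1/(N\sqrt{\log N})$.*

*Proof.* Fix $u\in[1,\ell^2]$ and put $\varepsilon=u/(N\sqrt\ell)$, $S=S_\varepsilon$, $a=N|S|$ and $d=\operatorname{diam}S$. We claim that, before projection,

$$\mathbb P(\text{all }3N\text{ points miss }S)\lesssim u^{-3/2}.\tag{12}$$

*Case 1: $a\ge\sqrt u$.* By Lemma 4.1, Step 1 misses $S$ with probability at most $\exp(-\sqrt u/(16\pi))$.

*Case 2: $N^{-1/80}\le a<\sqrt u$.* Put $b=u/\sqrt a$. For large $N$ we have $u^{3/2}\le b^2\le1/\beta$ and $N^{-1/3}\ge4\sqrt{|S|}$. For $x\in S$, Lemma 4.2(b) and (10) give

$$\bar Z(x)\ge\sqrt{\frac N\ell}\int_{N^{-1/3}}^{N^{-1/4}}\frac{\varepsilon r}{\sqrt{|S|}}\,\frac{dr}{r^2}=\frac b{12}.$$

By Chebyshev's inequality and (10),

$$\mathbb P\big(Z(x)<\bar Z(x)/2\big)\lesssim b^{-2}+N^{-1/6}\lesssim u^{-3/2}.$$

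Fubini's theorem and Markov's inequality show that $Z\ge b/24$ on at least half of $S$, except with probability $\lesssim u^{-3/2}$.

Condition on an outcome of Step 3 as in Lemma 4.6; the others have total probability at most $1/N$. Then $S\subseteq Q$, and $W\ge\min\{Z^2,1/\beta\}$ on $Q$. Outside the exceptional event for $Z$,

$$N\int_SW\ge\frac a2\Big(\frac b{24}\Big)^2=\frac{u^2}{1152}.$$

Given such a $W$, Step 4 misses $S$ with probability at most

$$\exp\Big(-\frac{u^2}{1152\int W}\Big)\le\frac{1152}{u^2}\int W.$$

By Lemma 4.6 the expectation of the right-hand side is $\lesssim u^{-2}$.

*Case 3: $a<N^{-1/80}$ and $Nd^2\ge N^{-1/160}$.* Lemma 4.2(a) gives $\Delta\Phi(S)\ge2\varepsilon N^{1/160}$. Step 1 therefore misses $S$ with probability at most $\exp(-N^{1/160}/(8\pi\sqrt\ell))\lesssim\ell^{-3}\le u^{-3/2}$.

*Case 4: $Nd^2<N^{-1/160}$.* By (4), $\|x-x^*\|\le d(1+\Phi(x)/\varepsilon)$ for every $x$. From (5) and Markov's inequality,

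$$\mathbb P\big(S\not\subseteq\mathbb B(\bar x,1/\ell)\big)\le\ell\,\mathbb E(\|\bar x-x^*\|+d)\le\ell d\,(2+\sqrt{N\ell})\lesssim\ell^{3/2}N^{-1/320}\lesssim u^{-3/2}.$$

When the inclusion holds, Lemmas 4.1 and 4.2(a) show that each point of Step 2 hits $S$ with probability at least $(2\pi\varepsilon/\ell)/(4\pi/\ell^2)=\varepsilon\ell/2$. They all miss with probability at most $e^{-u/2}$.

These cases prove (12). For $\varepsilon\ge\ell^{3/2}/N$, monotonicity and the proof of Theorem 4.4 bound the probability of missing $S_\varepsilon$ by $e^{-\ell^{3/2}/8}$. By (3) the error is

$$\lesssim\frac1{N\sqrt\ell}\Big(1+\int_1^{\ell^2}u^{-3/2}\,du\Big)+e^{-\ell^{3/2}/8}\lesssim\frac1{N\sqrt\ell}.\qquad\square$$

**Remark 4.8.** The constant in Theorem 4.7 is very large. Algorithm 4.5 serves to identify the exact order, while Algorithm 4.3 comes within a factor $\sqrt{\log N}$ of it with an explicit constant.

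## 5 A proximal scheme for fully revealed summands

With the full oracle we can take proximal points of the empirical mean itself.

**Algorithm 5.1**

> Draw $h_1,\dots,h_N$ and put $\hat h=\frac1N\sum_kh_k$.
>
> For an independent scattered family, return $P_Cw_l$, where $w_l=\operatorname{Prox}_{\sqrt N\hat h}(\zeta_l)$, $l\le K$.

By the subdifferential sum rule we can choose $s_h\in\partial h(x^*)$ with $\mathbb Es_h=0$. Following [9], put

$$D_h(x)=h(x)-h(x^*)-\langle s_h,x-x^*\rangle,\qquad\hat D=\frac1N\sum_kD_{h_k}.$$

Each $D_h$ is nonnegative, $2$-Lipschitz and zero at $x^*$, and $\mathbb ED_h=\Phi$. The next lemma is a localized version of the concentration argument in [9]. Treating each dyadic level separately avoids a logarithmic loss.

**Lemma 5.2.** *For every $\eta>0$ there is a random variable $Y\ge0$, determined by the sample and satisfying $\mathbb Ee^Y\le5$, such that for all $x\in\mathbb R^n$*

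$$\Phi(x)\lesssim\hat D(x)+\frac{n+Y}N\Big(\eta+\frac{\|x-x^*\|^2}\eta\Big).$$

*Proof.* For integers $j,l\ge0$ let $\tau_{jl}=2^{j-l}\eta$. Take a $(\tau_{jl}/8)$-net $\mathcal N_{jl}$ of $\mathbb B(x^*,2^j\eta)$ with at most $2^{(l+5)n}$ points. For $y\in\mathcal N_{jl}$ let $P_{jl}(y)$ and $\hat P_{jl}(y)$ be the probability and the empirical frequency of the event $D_h(y)>3\tau_{jl}/4$. Define

$$e^Y=1+\sum_{j,l\ge0}\frac{2^{-j-l}}{\#\mathcal N_{jl}}\sum_{y\in\mathcal N_{jl}}\exp\Big(N\big(\tfrac12P_{jl}(y)-\hat P_{jl}(y)\big)\Big).$$

An empirical frequency satisfies $\mathbb Ee^{-N\hat P}=(1-(1-e^{-1})P)^N\le e^{-NP/2}$. Hence $\mathbb Ee^Y\le5$. By the definition of $Y$,

$$P_{jl}(y)\le2\hat P_{jl}(y)+\frac2N\big(Y+j+l+(l+5)n\big).\tag{13}$$

Given $x$, take the least $j\ge0$ with $\|x-x^*\|\le2^j\eta$, and let $y_l\in\mathcal N_{jl}$ be nearest to $x$. Then $|D_h(x)-D_h(y_l)|\le\tau_{jl}/4$ and $D_h(x)\le2\tau_{j0}$. Summing geometric series, we get

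$$D_h(x)\le\sum_{l\ge0}\tau_{jl}\mathbf 1_{\{D_h(y_l)>3\tau_{jl}/4\}}\le4D_h(x).$$

Take the expectation of the first inequality, apply (13), and use the empirical mean of the second. This gives

$$\Phi(x)\lesssim\hat D(x)+2^j(1+j)\,\eta\,\frac{n+Y}N.$$

Finally, $2^j(1+j)\le4^j\le1+4\|x-x^*\|^2/\eta^2$. $\square$

**Theorem 5.3.** *For Problem 3.1 and all $n,N,K\ge1$, the error of Algorithm 5.1 is*

$$\lesssim\frac{K^{-2/n}}{\sqrt N}+\frac{nK^{-1/n}}N.$$

*Proof.* Put $\hat s=\frac1N\sum_ks_{h_k}$ and $z^*=x^*+\sqrt N\hat s$. Then $x^*=\operatorname{Prox}_{\sqrt N\hat h}(z^*)$. Let $\zeta_l$ be nearest to $z^*$, and put $r=\|\zeta_l-z^*\|$. Nonexpansiveness gives $\|w_l-x^*\|\le r$.

The vector $g=(\zeta_l-w_l)/\sqrt N$ belongs to $\partial\hat h(w_l)$, and $\sqrt N(g-\hat s)+(w_l-x^*)=\zeta_l-z^*$. The inequality $4\langle p,q\rangle\le\|p+q\|^2$ thus gives

$$\hat D(w_l)\le\langle g-\hat s,w_l-x^*\rangle\le\frac{r^2}{4\sqrt N}.$$

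Let $\rho=1+\|z^*\|$ and $\eta=K^{-1/n}$. By Lemma 2.2 with $u=\|\cdot-z^*\|$, the conditional mean of $r^2$ given the sample is $\lesssim\rho^6\eta^2$. Lemma 5.2 yields

$$\mathbb E\min_l\Phi(w_l)\lesssim\frac{\eta^2}{\sqrt N}\,\mathbb E\rho^6+\frac\eta N\,\mathbb E\big((n+Y)\rho^6\big).$$

We have $\mathbb E\|\sqrt N\hat s\|\le1$, so the bounded differences inequality gives $\mathbb P(\rho>3+s)\le e^{-s^2/2}$ for $s\ge0$. Hence $\mathbb E\rho^{12}\lesssim1$. Also $\mathbb EY^2\lesssim1$. The Cauchy–Schwarz inequality and (3) finish the proof. $\square$

## 6 Lower bounds and optimal rates

Both lower bounds allow the method to choose its summands adaptively. They hold on average over a distribution of instances that does not depend on the method.

**Theorem 6.1.** *Let $N\ge2$, $K\ge1$, and let $c_n>0$ be sufficiently small. Put $\delta=c_nN^{-1/2}$ for the Nesterov oracle with $n\ge1$ and for the Moreau oracle with $n\ge3$. Put $\delta=c_2(N\log N)^{-1/2}$ for the Moreau oracle with $n=2$. For every $m\ge\delta^{-2}$ there is a distribution of instances with $m$ summands and $C=\mathbb B$ on which every method making at most $N$ calls, no two to the same summand, has average error at least $\delta K^{-1/n}/32$.*

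*Proof.* We may assume $\delta\le1/4$. Fix a smooth even function $\varphi\ge0$, supported in $\frac14\mathbb B$, with $\int\varphi^2=1$. Draw $y$ uniformly from $\mathbb B$ and $a_1,\dots,a_m$ with density $\varphi^2$, all independently. Set

$$f_i(x)=\delta\|x-y\|+\langle a_i,x\rangle.$$

Given $y$ and the past, the vector $a_i$ of a new summand still has density $\varphi^2$. We compare the conditional law $P$ of the answer with the law $P_0$ of density $\varphi^2$, using the squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP_0})^2$.

*Nesterov oracle and subgradients.* Use the representation

$$U=\tfrac12\mathbb B\times\{\tfrac12\},\quad A_ix=(2\delta x,\,2\langle a_i,x\rangle),\quad\phi(v,s)=2\delta\langle y,v\rangle,\quad b(v,s)=\tfrac12\|v\|^2+\tfrac12(s-\tfrac12)^2.$$

The answer is $a_i$ plus a vector of norm at most $\delta$ that does not depend on $a_i$. The same holds for $\gamma=0$ under both oracles, if we fix one subgradient selection for the norm. Since $\varphi$ is Lipschitz with compact support, $\mathsf H^2\lesssim_n\delta^2$.

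*Moreau oracle with $n\ge2$ and $\gamma>0$.* The conjugate $f_i^*$ equals $\langle y,\cdot-a_i\rangle$ on $\mathbb B(a_i,\delta)$ and $+\infty$ elsewhere. So the answer at $z$ is the projection of $w=(z-y)/\gamma$ onto $\mathbb B(a_i,\delta)$. It equals $w$ if $\|a_i-w\|\le\delta$. Otherwise it is $a_i$ moved a distance $\delta$ towards $w$.

Thus $P$ has an atom of mass $\int_{\mathbb B(w,\delta)}\varphi^2$. In polar coordinates $w+r\omega$, the square roots of the densities of its remaining part and of $P_0$, with respect to $dr\,d\omega$, are

$$(r+\delta)^\alpha\varphi(w+(r+\delta)\omega)\qquad\text{and}\qquad r^\alpha\varphi(w+r\omega),\qquad\alpha=\frac{n-1}2.$$

Since $(r+\delta)^\alpha-r^\alpha\le n\delta(r+\delta)^{\alpha-1}$, their difference has absolute value at most

$$n\delta(r+\delta)^{\alpha-1}\varphi(w+(r+\delta)\omega)+r^\alpha\big|\varphi(w+(r+\delta)\omega)-\varphi(w+r\omega)\big|.$$

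The last absolute value is $\lesssim_n\delta$ and vanishes unless $w+r\omega\in\frac12\mathbb B$. Squaring, integrating and adding the atom, we obtain

$$\mathsf H^2\lesssim_n\delta^2\Big(1+\int_{\frac14\mathbb B}\frac{da}{\max\{\|a-w\|,\delta\}^2}\Big)\lesssim_n\begin{cases}\delta^2\log(1/\delta),&n=2,\\ \delta^2,&n\ge3,\end{cases}$$

uniformly in $w$.

*Conclusion.* In all cases, a small $c_n$ ensures $\mathsf H^2\le1/(64N)$ for every call. Fix $y$, and compare the transcript with the one obtained when all answers are independent with law $P_0$. The affinity $\int\sqrt{dP\,dP_0}$ equals $1-\mathsf H^2/2$. Integrating out the answers from last to first shows that the two transcript laws have affinity at least $(1-\frac1{128N})^N\ge1-\frac1{128}$. Their Hellinger distance, and hence their total variation distance, is at most $1/8$.

In the second experiment the iterates are independent of $y$. One of them lies within $r_0=(8K)^{-1/n}$ of $y$ with probability at most $Kr_0^n=1/8$. In the true experiment this probability is therefore at most $1/4$.

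For $\bar a=\frac1m\sum_ia_i$, Chebyshev's inequality gives $\mathbb P(\|\bar a\|>\delta/2)\le1/(4m\delta^2)\le1/4$. So with probability at least $1/2$, every iterate satisfies

$$F(x_l)-F^*\ge F(x_l)-F(y)\ge\frac\delta2\|x_l-y\|\ge\frac{\delta r_0}2\ge\frac{\delta K^{-1/n}}{16}.\qquad\square$$

**Theorem 6.2.** *For all $n,N,K\ge1$ there is a distribution of instances with $m=2N$ and $C=\mathbb B$ on which every method that inspects at most $N$ summands, even through the full oracle, has average error*

$$\gtrsim\frac{K^{-2/n}}{\sqrt N}+\frac{K^{-1/n}}N.$$

*Proof.* We give one distribution for each term. Their equal mixture proves the claim.

For the first term let $\delta=1/(2\sqrt N)$. Let $q(x)=\|x\|^2/2$ on $\mathbb B$ and $q(x)=\|x\|-1/2$ elsewhere. Put $f_i=\delta q-\langle a_i,\cdot\rangle$, with $a_i$ independent and uniform on $n^{-1/2}[-\frac12,\frac12]^n$. The vector $y=N^{-1/2}\sum_{i=1}^{2N}a_i$ satisfies $\mathbb E\|y\|^2=1/6$. Hence $y\in\mathbb B$ with probability at least $5/6$, and then

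$$F(x)-F^*=\frac\delta2\|x-y\|^2\qquad(x\in C).$$

Given the transcript, at least $N$ of the $a_i$ remain independent and uniform. Ball's theorem [3] states that hyperplane sections of a unit cube have volume at most $\sqrt2$. So $N^{-1/2}$ times a sum of $N$ independent uniform variables on $[-\frac12,\frac12]$ has density at most $\sqrt2$. The conditional density of $y$ is therefore at most $(2n)^{n/2}$.

Since $|\mathbb B|\le(2\pi e/n)^{n/2}$, some iterate lies within distance $r$ of $y$ with probability at most $K(6r)^n$. Take $r=(3K)^{-1/n}/6$. With probability at least $1/2$, all iterates then have gap at least $\delta r^2/2\gtrsim N^{-1/2}K^{-2/n}$.

For the second term let one uniformly chosen summand be $\|\cdot-y\|$, with $y$ uniform on $\mathbb B$, and let the others vanish. With probability at least $1/2$ it is not inspected. Conditionally on this, $y$ is uniform and independent of the iterates. With conditional probability at least $1/2$, every gap is then at least $(2K)^{-1/n}/(2N)$. $\square$

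**Theorem 6.3.** *For Problem 3.1 in the model of Definition 3.2, and for $N\ge2$,*

$$\mathcal E_{\rm Nes}(N,N)\asymp_nN^{-1/2-1/n},$$

$$\mathcal E_{\rm Mor}(N,N)\asymp_n\begin{cases}N^{-2},&n=1,\\ N^{-1}(\log N)^{-1/2},&n=2,\\ N^{-1/2-1/n},&n\ge3,\end{cases}\qquad\mathcal E_{\rm full}(N,N)\asymp\begin{cases}N^{-2},&n=1,\\ N^{-1/2-2/n},&n\ge2.\end{cases}$$

*The first statement also holds when only subgradients are available. The constants in the last statement are absolute.*

*Proof.* For $m\ge N^2$ the drawn indices are distinct with probability at least $1/2$. Conditioning on them and applying Theorem 6.1, with $m$ large, gives the lower bounds for $\mathcal E_{\rm Nes}$ and, when $n\ge2$, for $\mathcal E_{\rm Mor}$. Theorem 6.2 and Remark 3.3 give the remaining lower bounds.

The upper bounds for the first two oracles are Theorems 3.5, 4.4 and 4.7, the last applied with $\lfloor N/4\rfloor$ in place of $N$. Bounded $N$ are covered by the trivial error bound $2$.

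For the full oracle, Theorem 5.3 settles $n=1$. It also settles $2\le n\le\log N$, because $nN^{1/n-1/2}\lesssim1$ in that range. For $n>\log N$ we have $N^{-2/n}\ge e^{-2}$, and (5) suffices. $\square$

**Corollary 6.4.** *Let $K=N$ and let $n$ depend on $N$. If $n\ge\log N$, all three optimal errors have order $N^{-1/2}$. The optimal error for the full oracle is $o(N^{-1/2})$ if and only if $n=o(\log N)$. Subgradients achieve $o(N^{-1/2})$ whenever $n\le\log N/(3\log\log N)$.*

*Proof.* The first two claims follow from Theorem 6.3, Remark 3.3 and (5). The third follows from Theorem 3.5, since then $n^{5/2}N^{-1/n}\le(\log N)^{-1/2}$ for large $N$. $\square$

## 7 Application to random sweeping

In [7, 8], each sweep activates summand $i$ with probability $p_i$, and every activation gives one call. The method draws the activations itself, so it may draw them in advance. We take them to be independent.

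**Corollary 7.1.** *For Problem 3.1 with $N$ sweeps, $p_i=1/m$ and $N$ iterates, the optimal orders of (1), in the worst case over $m$ and the instance, are those of Table 1.*

*Proof.* A sweep activates exactly one summand with probability $(1-1/m)^{m-1}\ge1/e$. The indices in these sweeps are independent and uniform. Except with exponentially small probability there are at least $N/4$ of them, which gives the upper bounds.

With probability at least $3/4$ there are at most $4N$ activations. If $m\ge2N^2$, some index is repeated with probability at most $N^2/(2m)\le1/4$. Condition on the activations and apply Theorem 6.1 with large $m$, or Theorem 6.2 with $m=8N$, in both cases with $4N$ in place of $N$. The latter theorem does not require distinct indices. $\square$

**Remark 7.2.** A sharper analysis of [7, Algorithm 3.10] with its proposed stepsizes cannot give these orders. Take $C=\mathbb B$, the Euclidean mirror map, zero starting points and $p_i=1/m$. Apply the algorithm to the summands $f_i/m$, where $f_i(x)=\delta\langle q,x\rangle$ and $\|q\|=1$.

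If the stepsizes sum to $T$, then $\mathbb E\max_k\|x_k\|\le\delta T$, so the error is at least $\delta(1-\delta T)$. For $\delta=1/(1+2T)$ this is at least $1/(2+4T)$. Stepsizes of order $k^{-1/2}$ have $T=\mathcal O(\sqrt N)$, and the error remains at least of order $N^{-1/2}$ in every dimension.

**Remark 7.3.** The location experiment in [7, Section 6.1] has $n=2$, $p_i=1/m$ and $1$-Lipschitz summands $w_i\|x-c_i\|$. For its averaged objective, our bounds on (1) have order $1/N$ with subgradients and $1/(N\sqrt{\log N})$ with proximal points. The order becomes $N^{-3/2}$ if the sampled pairs $(w_i,c_i)$ are stored and reused. We do not claim that the lower bounds hold within this special family.

## 8 Conclusions

For averages of convex Lipschitz functions over a bounded set, with each drawn summand accessed once, we determined the optimal order of the expected best objective gap in every fixed dimension and for three oracles. It is always polynomially smaller than $N^{-1/2}$, and the gain disappears once $n\ge\log N$. Proximal points improve on subgradients by a factor $\sqrt N$ on the line, by $\sqrt{\log N}$ in the plane, and by no unbounded factor in any fixed dimension $n\ge3$. These gains concern the best iterate: Theorem 6.2 with $K=1$ shows that a single selected point still has worst-case error of order at least $N^{-1/2}$.

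Two questions remain open. The factor $n^{5/2}$ in Theorem 3.5 may not be optimal. Also, if a method may spend its $N$ subgradient calls repeatedly on summands of its choice, Theorems 3.5 and 6.2 place the optimal order between the first and last rows of Table 1, but do not determine it.
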